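# Sharp coupling gains for resource allocation via singular perturbation with randomly placed agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the singular perturbation design of Liang, Zeng and Hong, $N$ agents share resources by averaging local prices with a gain $1/\varepsilon$. Gradient agents tolerate every gain, whereas agents with lags or other dynamics may require a gain of order $N^2$. We study the gain needed on the worst strongly connected weight-balanced digraph with weights at least one. The agents are stable linear systems drawn independently from a finite list, and the reduced model is stable. For one resource, the critical gain is zero if every type is passive. Otherwise it has order $\log^2N$ if the *average* agent is robustly passive, order $N^{3/2}$ if the average agent is on the verge of losing passivity at a finite frequency, and order $N^2$ if it is not passive. Matrix conditions give the orders $\log^2N$ and $N^2$ for several resources. A gain of order $\log^2N$ also gives global exponential convergence for nonquadratic costs, under an averaged frequency condition. With suitably bounded i.i.d. data, it brings every agent's equilibrium allocation within any fixed distance of the optimum.

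## 1 Introduction

Distributed resource allocation asks a network to meet a total demand at least cost, using only messages between neighbors. Initialization-free continuous-time solutions were given by Yi, Hong and Liu (2016) and Cherukuri and Cortés (2016). Liang, Zeng and Hong (2018) found a simpler, sub-optimal one. Each agent keeps a copy of the central price, and the copies are coupled with a gain $k=1/\varepsilon$. As $\varepsilon\to0$, the centralized primal-dual algorithm is recovered. Their Lyapunov argument needs no spectral information about the balanced graph. They closed by proposing to make singular perturbation a systematic tool for distributed design.

Two theories apply when the agents are more general than gradient flows. The first is singular perturbation itself, developed for networks as the theory of blended or emergent dynamics (Kim et al., 2016; Panteley and Loría, 2017; Lee and Shim, 2020; Jeong, Lee and Shim, 2026). It asks for stability of the reduced model. Its price is a gain large enough to make *every* disagreement mode fast, which means order $N^2$ on a path. The second theory is independent of network size, but imposes passivity or a similar condition on *every* agent (Arcak, 2007; Pates and Mallada, 2019). Long directed rings show that fixed gains can otherwise fail (Tegling, Bamieh and Sandberg, 2023).

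The closest work on random agents is that of Kim et al. (2016) and Min, Pates and Mallada (2021), who show that a large, strongly coupled network behaves like its expected agent. The latter paper lets the algebraic connectivity grow, and either assumes stability or derives it from conditions on every node.

These results leave open how much gain a typical heterogeneous network needs. The contributions of this paper concern stable linear agents drawn independently from a finite list, a stable reduced model, and balanced graphs with weights at least one.

(i) If the average agent is robustly passive, a gain of order $\log^2N$ stabilizes any given strongly connected graph with high probability. On a path, the slowest disagreement mode of the coupling then has a rate tending to zero. Thus the design works without separation of time scales.

(ii) We prove matching lower bounds. For one resource, the critical gain is $0$, $\Theta(\log^2N)$ or $\Theta(N^2)$ for almost every admissible type distribution. It is $\Theta(N^{3/2})$ at a finite-frequency transition between the last two regimes.

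(iii) We extend the logarithmic guarantee to nonquadratic costs under an averaged frequency inequality. For i.i.d. costs and demands with uniform bounds, we also estimate the equilibrium error of every agent.

For static scalar agents on an undirected path, the scale $\log^2N$ is familiar from Lifshitz tails of random Schrödinger operators. Our division into blocks comes from that subject (Simon, 1985). The networks here are dynamic and not self-adjoint, so the lower bounds cannot use its variational principle.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the results and proofs, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm i=\sqrt{-1}$, and $\mathrm{He}\,X=(X+X^*)/2$. The open right half-plane is $\mathbb C_+$. Positive constants $c,C$ may change between occurrences and do not depend on $N$, the graph or the gain. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the graphs considered.

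## 2 Preliminaries and Formulation

This section collects the graph inequalities we need and introduces the agents.

### 2.1 Preliminaries

Write $a_{ij}>0$ when node $i$ listens to node $j$, and let $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$. The graph is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Matrices indexed by nodes act on stacked vectors $u_i\in\mathbb C^n$ through the Kronecker product with $I_n$. For a balanced graph, $\sum_i(Lu)_i=0$ and
$$\mathcal E(u):=\mathrm{Re}\,u^*Lu=\tfrac12\sum_{i,j}a_{ij}\|u_i-u_j\|^2 .$$
Let $\mathbb G_N$ be the set of strongly connected balanced graphs on $N$ nodes whose nonzero weights are at least one. This bound fixes the unit of gain.

The next lemma compares every such graph with a path. The ordering goes back to Sekanina (1960).

**Lemma 1.** *The nodes of any graph in $\mathbb G_N$ can be numbered so that, for all $u$,*
$$\mathcal D(u):=\sum_{i<N}\|u_{i+1}-u_i\|^2\le12\,\mathcal E(u).$$

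*Proof.* Traverse a spanning tree of the underlying undirected graph depth-first. Mark the first visit to each node of even depth and the last visit to each node of odd depth. Number the nodes in order of marking.

An unmarked visit at odd depth is followed by a first visit to a child, which is marked. Since depths alternate in parity, consecutive marks are at most three steps apart. Each tree edge is traversed twice, so the Cauchy–Schwarz inequality gives $\mathcal D(u)\le6\sum_{\text{tree}}\|u_i-u_j\|^2\le12\mathcal E(u)$. $\square$

This numbering is used in all upper bounds. A path with $\ell$ nodes has spectral gap $4\sin^2(\pi/2\ell)\ge4/\ell^2$. Hence, on an interval $B$ of $\ell$ nodes where $u$ has mean $\bar u$,
$$\sum_{i\in B}\|u_i-\bar u\|^2\le\frac{\ell^2}{4}\sum_{i,i+1\in B}\|u_{i+1}-u_i\|^2. \tag{1}$$
The Cauchy–Schwarz inequality also gives
$$\sum_{i<N}\big|\|u_{i+1}\|^2-\|u_i\|^2\big|\le2\|u\|\sqrt{\mathcal D(u)},\qquad \max_i\|u_i\|^2\le\frac{\|u\|^2}{N}+2\|u\|\sqrt{\mathcal D(u)}. \tag{2}$$

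Consider a ring of $r\ge3$ nodes, each listening to its successor with weight $\alpha$ and to its predecessor with weight $\beta$. It is balanced, and its Laplacian is diagonal in the Fourier basis, with eigenvalues
$$(\alpha+\beta)(1-\cos\phi_l)+\mathrm i(\beta-\alpha)\sin\phi_l,\qquad\phi_l=2\pi l/r. \tag{3}$$

We use two standard inequalities for the partial sums $S_j$ of independent centered real variables $X_1,\dots,X_N$. Hoeffding's inequality states that $\Pr(|S_N|\ge t)\le2\exp(-t^2/(2\sum_i c_i^2))$ if $|X_i|\le c_i$. Kolmogorov's inequality states that $\Pr(\max_j|S_j|\ge t)\le\mathrm{Var}(S_N)/t^2$.

### 2.2 Problem formulation

The allocation problem for $n$ resources is
$$\min_{x_i\in\mathbb R^n}\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i. \tag{4}$$
Agent $i$ has a type $\theta=\theta_i$ in a finite set $\mathcal T$. It responds to its price $\lambda_i\in\mathbb R^n$ through
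$$\dot\xi_i=A_\theta\xi_i+B_\theta\lambda_i+\xi_i^\circ,\qquad x_i=-C_\theta\xi_i-D_\theta\lambda_i+x_i^\circ, \tag{5}$$
where $\xi_i^\circ,x_i^\circ$ are arbitrary constants. Define
$$Y_\theta(s)=D_\theta+C_\theta(sI-A_\theta)^{-1}B_\theta,\qquad Y_q=\sum_\theta q_\theta Y_\theta\quad(q\in\mathbb R^{\mathcal T}).$$
The subscript $q$ has the same meaning for any family indexed by types. A stable transfer function $Y$ is *passive* if $\mathrm{He}\,Y(\mathrm i\omega)\succeq0$ for all real $\omega$.

For a strongly convex quadratic cost, the gradient agent $\dot x_i=-\nabla f_i(x_i)-\lambda_i$ has the passive response $(sI+\nabla^2f_i)^{-1}$. An actuator lag keeps the same steady state but can destroy passivity. Nonquadratic costs are treated in Section 4.4.

**Assumption 1.** Every $A_\theta$ is Hurwitz. The graph is a deterministic element of $\mathbb G_N$. The types are independent, with $\Pr(\theta_i=\theta)=p_\theta>0$.

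We put $p_{\min}=\min_\theta p_\theta$ and $M=\max_\theta\sup_{\mathrm{Re}\,s\ge0}\|Y_\theta(s)\|$, and call $Y_p$ the *average agent*. The aim is to find the order of the gain that stabilizes this population when the graph is unknown.

## 3 Distributed algorithm design

We keep the price update of Liang et al. (2018):
$$\varepsilon\dot\lambda_i=-\sum_ja_{ij}(\lambda_i-\lambda_j)+\varepsilon(x_i-b_i),\qquad k=1/\varepsilon. \tag{6}$$
Eliminating the $\xi_i$ shows that a point $s$ with $\mathrm{Re}\,s\ge0$ is an eigenvalue of (5)–(6) exactly when
$$\Delta(s)=sI+\mathrm{diag}\big(Y_{\theta_i}(s)\big)+kL$$
is singular. The network is *Hurwitz* if there is no such point, and *unstable* if there is one in $\mathbb C_+$.

In the quasi-steady-state (reduced) model, all agents see one price $\mu$, with $\dot\mu=N^{-1}\sum_i(x_i-b_i)$. We assume that this model is stable at the expected type frequencies.

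**Assumption 2.** $\det(sI+Y_p(s))\ne0$ whenever $\mathrm{Re}\,s\ge0$.

Define the *critical gain*, with $\sup\emptyset=0$, by
$$k_N^*=\sup\{k>0:\ \Pr(\text{unstable})\ge1/4\ \text{ for some graph in }\mathbb G_N\}.$$
For $0<\delta\le1/2$, let $U_\delta=\{q:|q_\theta-p_\theta|\le2\delta p_\theta\text{ for all }\theta\}$. Two conditions on the average agent govern $k_N^*$.

**(P)** *Robust passivity.* There are $\delta$ and uniformly bounded Hermitian matrices $P(\omega)\succeq I$ such that $\mathrm{He}(P(\omega)Y_q(\mathrm i\omega))\succeq0$ for all $\omega\in\mathbb R$ and $q\in U_\delta$.

**(A)** *Activity.* For some real $\omega$, the matrix $Y_p(\mathrm i\omega)$ has an eigenvalue with negative real part.

**Remark 1.** For $n=1$, let $\Pi$ be the closed convex set of probability vectors $q$ for which $Y_q$ is passive. Then (P) says that $p$ is interior to $\Pi$ in the simplex, and (A) says that $p\notin\Pi$. The remaining $p$ form a null set.

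For any $n$, (P) holds if the eigenvalues of $Y_p(\mathrm i\omega)$ lie in $\mathbb C_+$ for all $\omega\in\mathbb R\cup\{\infty\}$. To see this, solve the Lyapunov equation $\mathrm{He}(PY_p)=I$, use compactness, and rescale. For strictly proper agents, (P) must be checked directly.

## 4 Main Results

We prove upper and lower bounds on the gain, combine them in Theorem 4, and then turn to nonquadratic costs.

### 4.1 Sufficient gains

The first lemma says that a logarithmic amount of coupling compensates for all local shortages of passivity, at all frequencies at once.

**Lemma 2.** *Under Assumption 1, fix $\delta\in(0,1/2]$. W.h.p., every Hermitian family $(R_\theta)$ with $R_q\succeq0$ for all $q\in U_\delta$ satisfies*
$$\sum_iu_i^*R_{\theta_i}u_i\ge-C\,\|R_p\|\,(\log N)^2\,\mathcal E(u)\qquad\text{for all }u.$$

*Proof.* Let $m=\lceil4\log N/(\delta p_{\min})^2\rceil$, and split the nodes into intervals of lengths in $[m,2m)$. By Hoeffding's inequality, with probability at least $1-2|\mathcal T|/N$, the type frequencies $q$ of every interval satisfy $|q_\theta-p_\theta|\le\delta p_\theta$ for all $\theta$. Then $2q-p\in U_\delta$, so
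$$R_q=\tfrac12R_p+\tfrac12R_{2q-p}\succeq\tfrac12R_p.$$

Put $K=1/(2\delta p_{\min})\ge1$ and $|v|_p=(v^*R_pv)^{1/2}$. Varying one coordinate of $p$ within $U_\delta$ gives $-KR_p\preceq R_\theta\preceq KR_p$. Therefore $|v^*R_\theta w|\le K|v|_p|w|_p$.

On an interval $B$, write $u_i=\bar u+w_i$, where $\bar u$ is the mean. Then
$$\sum_{i\in B}u_i^*R_{\theta_i}u_i\ge\sum_{i\in B}\Big(\tfrac12|\bar u|_p^2-2K|\bar u|_p|w_i|_p-K|w_i|_p^2\Big)\ge-3K^2\|R_p\|\sum_{i\in B}\|w_i\|^2.$$
Summing over the intervals and using (1) and Lemma 1 gives the lower bound $-36K^2m^2\|R_p\|\mathcal E(u)$. $\square$

The second lemma uses the reduced model to exclude nearly constant modes.

**Lemma 3.** *Under Assumptions 1 and 2, w.h.p. the following holds for all $k>0$. If $\mathrm{Re}\,s\ge0$ and $\Delta(s)u=0$, then $\mathcal E(u)\ge c\|u\|^2/N^2$.*

*Proof.* By Assumption 2, $\Gamma=\sup_{\mathrm{Re}\,s\ge0}\|(sI+Y_p(s))^{-1}\|$ is finite. W.h.p. the overall type frequencies $q$ are so close to $p$ that $\|(sI+Y_q(s))^{-1}\|\le2\Gamma$ on the same half-plane.

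Write $u_i=\bar u+w_i$ with $\sum_iw_i=0$. Adding the block rows of $\Delta(s)u=0$ gives
$$N(sI+Y_q(s))\bar u=-\sum_iY_{\theta_i}(s)w_i.$$
Thus $\sqrt N\|\bar u\|\le2\Gamma M\|w\|$. By (1) and Lemma 1,
$$\|u\|^2\le(1+4\Gamma^2M^2)\|w\|^2\le3(1+4\Gamma^2M^2)N^2\mathcal E(u).\qquad\square$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *W.h.p. the network is Hurwitz for all $k\ge CN^2$.*
2. *Under (P), w.h.p. it is Hurwitz for all $k\ge C\log^2N$.*

*Proof.* (i) Suppose $\Delta(s)u=0$ with $u\neq0$ and $\mathrm{Re}\,s\ge0$. The real part of $u^*\Delta(s)u=0$ gives $k\mathcal E(u)\le M\|u\|^2$. Lemma 3 then gives $k\le MN^2/c$. This is the classical order.

(ii) For $\tau\in[0,1]$, replace $(C_\theta,D_\theta)$ by $(\tau C_\theta,\tau D_\theta+(1-\tau)I)$, and let $\Delta_\tau$ be the resulting characteristic matrix. At $\tau=0$, the system is block triangular with Hurwitz blocks $A_{\theta_i}$ and $-I-kL$. It suffices to show that no eigenvalue meets the imaginary axis as $\tau$ increases to one.

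Suppose $\Delta_\tau(\mathrm i\omega)u=0$. Multiply by $u^*(I_N\otimes P(\omega))$ and take real parts. Balance and $P(\omega)\succeq I$ give $\mathrm{Re}\,u^*(L\otimes P(\omega))u\ge\mathcal E(u)$. Lemma 2, applied to the uniformly bounded family $R_\theta=\mathrm{He}(P(\omega)Y_\theta(\mathrm i\omega))$, yields
$$0\ge(1-\tau)\|u\|^2+(k-C\log^2N)\,\mathcal E(u).$$
Take $k\ge2C\log^2N$. If $\tau<1$, then $u=0$. If $\tau=1$, then $\mathcal E(u)=0$, and Lemma 3 again gives $u=0$. $\square$

### 4.2 Necessary gains

We now enlarge a small unstable network to $Q$ nodes so that it stays unstable at a gain of order $Q^2$. Call a family of graphs *tame* if its nonzero weights lie in $[1,2]$, its degrees are bounded, and every link is present in both directions.

**Lemma 4.** *Let every $A_\theta$ be Hurwitz. Let $L^0$ be a balanced Laplacian on $r$ nodes, with arbitrary nonnegative weights, and let $q^1,\dots,q^r$ be probability vectors. Suppose that*
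$$\Delta_0(s)=sI+\mathrm{diag}(Y_{q^j}(s))+L^0$$
*is singular somewhere in $\mathbb C_+$. Then there are $c,\delta>0$ and, for all large $Q$, tame graphs in $\mathbb G_Q$ containing disjoint sets $V_1,\dots,V_r$ of size at least $Q/(2r)$, with the following property. If $k=cQ^2$ and the type frequencies on each $V_j$ are within $\delta$ of $q^j$, then $\Delta(s)$ is singular somewhere in $\mathbb C_+$.*

*The same statement holds for tame graphs in $\mathbb G_{Q+1}$ with an extra node $o$, when the block row and column of $o$ are deleted from $\Delta(s)$.*

*Proof.* Choose a closed disc in $\mathbb C_+$ in which $\det\Delta_0$ has a zero, with none on the boundary. By Rouché's theorem, this persists under small perturbations. We may thus add a small constant to all weights and assume $a^0_{jl}>0$ for $j\ne l$.

For the second statement, we also join node $1$ to a new node $o$, with a small weight $\gamma>0$ in both directions. For the first, set $\gamma=0$. From now on, $\Delta_0$ contains $L^0+\gamma e_1e_1^T$ in place of $L^0$.

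(i) *Construction.* Fix a small $\eta>0$, and put $\ell=Q/r$, $m=\eta\ell$ and $k=m\ell$. Call the nodes $1,\dots,r$, and $o$ if present, *terminals*.

Take each linked pair of terminals, ordered so that $a=a^0_{jl}\ge b=a^0_{lj}$. Replace its link by a path with
$$h=\Big\lceil m\,\frac{\log a-\log b}{a-b}\Big\rceil$$
edges, where the quotient means $1/a$ if $a=b$. Along this path, a node listens toward $l$ with weight $\alpha=1+(a-b)/m$, and toward $j$ with weight $1$.

The path interiors contain $O(\eta Q)$ nodes. Split the other nodes, except $o$, as evenly as possible into sets $V_j\ni j$. Connect $V_j$ by an undirected unit-weight binary tree with root $j$ and depth at most $\log_2Q$.

Non-terminal nodes are balanced. The imbalance at terminal $j$ is $\sum_l(a^0_{jl}-a^0_{lj})/m=0$. For small $\eta$ and large $Q$, the graph is tame and $|V_j|=(1+O(\eta))\ell\ge Q/(2r)$.

(ii) *Reduction to the terminals.* Let $S=\{1,\dots,r\}$, and let $W$ be the set of non-terminal nodes. Delete the row and column of $o$, if present, and define
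$$J=\begin{bmatrix}I\\-L_{WW}^{-1}L_{WS}\end{bmatrix},\qquad L^{\rm red}=L_{SS}-L_{SW}L_{WW}^{-1}L_{WS}.$$
This is Kron reduction (Dörfler and Bullo, 2013). The block $L_{WW}$ is invertible because $\mathcal E$ vanishes only on constant vectors. The matrix $J$ extends terminal values harmonically, with value zero at $o$. Define $J'$ in the same way from $L^T$, which is the Laplacian of the reversed graph. By the maximum principle, $J$ and $J'$ have entries in $[0,1]$. Their rows indexed by $V_j$ equal $e_j^T$.

Along the path from $j$ to $l$, successive increments of a harmonic function have ratio $1/\alpha$. The reduced weight with which $j$ listens to $l$ is therefore $\alpha/\sum_{t=0}^{h-1}\alpha^{-t}$. The opposite weight is $\alpha^{-h}$ times this number. Since $\alpha^h\to a/b$, these weights multiplied by $m$ tend to $a$ and $b$. Hence
$$mL^{\rm red}\to L^0+\gamma e_1e_1^T\qquad(Q\to\infty). \tag{7}$$

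Next let $w$ vanish at the terminals. Applying the Cauchy–Schwarz inequality along the paths and trees gives $\|w\|^2\le\max(Cm^2,Q\log_2Q)\,\mathcal E(w)$. For large $Q$, it follows that
$$k\mathcal E(w)\ge(c/\eta)\|w\|^2, \tag{8}$$
with $c$ independent of $\eta$.

(iii) *Persistence of the zero.* Let $Z=\mathrm{diag}(sI+Y_{\theta_i}(s))$, which is uniformly bounded on the disc. Let $E$ be the inclusion of the coordinates in $W$. The matrices $[J\ E]$ and $[J'\ E]$ are invertible, and
$$[J'\ E]^T\Delta\,[J\ E]=\begin{bmatrix}kL^{\rm red}+J'^TZJ&J'^TZE\\E^TZJ&kL_{WW}+Z_{WW}\end{bmatrix}.$$
By (8), for small $\eta$ the lower right block has an inverse of norm $O(\eta)$. The off-diagonal blocks have norm $O(\sqrt Q)$. Summing separately over the trees and the paths gives
$$\ell^{-1}J'^TZJ=\mathrm{diag}(sI+Y_{q^j}(s))+O(\eta+\delta).$$
By (7), the Schur complement divided by $\ell$ thus equals $\Delta_0(s)+O(\eta+\delta)+o(1)$, uniformly on the disc. It is analytic and has the fixed size $rn$. Choose $\eta,\delta$ small and then $Q$ large. By Rouché's theorem, its determinant vanishes in the disc. $\square$

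An unstable piece might be stabilized by the network around it. We prevent this by using two identical pieces. That symmetry hides modes is a known fact in network controllability (Rahmani et al., 2009).

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose that (5)–(6) is unstable for at least one balanced graph, gain and assignment of types. Then there are tame graphs in $\mathbb G_N$ and gains $k\ge c\log^2N$ for which the random network is unstable w.h.p.*
2. *Under (A), there are tame graphs in $\mathbb G_N$ for which the random network is unstable w.h.p. at $k=cN^2$.*

*Proof.* (i) Absorb the gain of the given network into $L^0$, and let $q^j$ be the point mass at the type of its node $j$. Apply the second statement of Lemma 4 with
$$Q=\big\lfloor\log N/(4\log(2/p_{\min}))\big\rfloor.$$
Fix an assignment of types to the $Q$ nodes that gives $V_j$ the frequencies $q^j$. The matrix with $o$ deleted then has a null vector $u\ne0$ at some $s\in\mathbb C_+$.

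Form a *twin* from two copies of this graph sharing the node $o$. Take $T=\lfloor N/(2Q+1)\rfloor$ disjoint twins. Join their shared nodes and all leftover nodes by an undirected unit-weight path. The result is tame and lies in $\mathbb G_N$.

Suppose both halves of one twin carry the fixed assignment. Put $u$ on one half, $-u$ on the other, and zero elsewhere. The two contributions to the row of $o$ cancel, so this is a null vector of the full matrix $\Delta(s)$, whatever the other types are.

Each twin has this property independently, with probability at least $p_{\min}^{2Q}\ge N^{-1/2}$. The probability that none has it is at most $\exp(-T/\sqrt N)\to0$.

(ii) By (A) and continuity, there is $s_0\in\mathbb C_+$ such that $s_0I+Y_p(s_0)$ has an eigenvalue $-\nu$ with $\mathrm{Re}\,\nu>0$. For large $r$, the equations
$$\alpha+\beta=\frac{\mathrm{Re}\,\nu}{1-\cos\phi_1},\qquad\beta-\alpha=\frac{\mathrm{Im}\,\nu}{\sin\phi_1}$$
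have a positive solution. By (3), the corresponding ring Laplacian $L^0$ has the eigenvalue $\nu$. Hence $\Delta_0(s_0)$ is singular when all $q^j=p$. Apply Lemma 4 with $Q=N$. Its frequency condition holds w.h.p. by the law of large numbers. $\square$

**Remark 2.** Randomness is essential in Theorem 1(2). Under the hypothesis of Theorem 2(1), use a single twin with $Q=\lfloor p_{\min}N/4\rfloor$. Any population with frequencies near $p$ has enough agents of each type to fill it. That arrangement is unstable at a gain of order $N^2$, even under (P). So no guarantee valid for all placements can improve the classical order.

### 4.3 The transition and the classification

For one resource, a further exponent appears on the boundary of $\Pi$. The relevant condition is the following.

**(B)** $n=1$, $Y_p$ is passive, and there is a finite $\omega_0$ such that $\mathrm{Re}\,Y_p(\mathrm i\omega_0)=0$ but $\mathrm{Re}\,Y_\theta(\mathrm i\omega_0)\ne0$ for some $\theta$.

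**Theorem 3.** *Let Assumptions 1 and 2 hold, with $n=1$ and $Y_p$ passive.*

1. *For each $t>1$, with probability at least $1-t^{-2}-o(1)$ the network is Hurwitz for all $k\ge CtN^{3/2}$.*
2. *Under (B), for each $\pi_0<1/2$ there are $c>0$ and tame rings that are unstable at $k=cN^{3/2}$ with probability at least $\pi_0$, for all large $N$.*

*Proof.* The function $\mathrm{Re}\,Y_p$ is bounded and harmonic, so it is nonnegative on the closed right half-plane. Put $X_i^\theta=\mathbf 1\{\theta_i=\theta\}-p_\theta$. Then $Y_{\theta_i}-Y_p=\sum_\theta X_i^\theta Y_\theta$.

(i) By Kolmogorov's inequality, with probability at least $1-t^{-2}$ all partial sums of all the sequences $X^\theta$ have modulus at most $t\sqrt N$. Suppose $\Delta(s)u=0$, with $\|u\|=1$ and $\mathrm{Re}\,s\ge0$. Taking real parts, summing by parts and using (2), we obtain
$$k\mathcal E(u)\le-\sum_i\mathrm{Re}\big(Y_{\theta_i}(s)-Y_p(s)\big)|u_i|^2\le M|\mathcal T|\,t\sqrt N\Big(\frac1N+4\sqrt{\mathcal D(u)}\Big).$$
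By Lemmas 1 and 3, the last bracket is at most $C\sqrt{\mathcal E(u)}$. A second use of Lemma 3 gives $k\le Ct\sqrt{N/\mathcal E(u)}\le CtN^{3/2}$.

(ii) Let $s_0=\mathrm i\omega_0$ and $\chi(s)=s+Y_p(s)$. Then $\chi(s_0)=-\mathrm i\Omega$, where $\Omega$ is real and, by Assumption 2, nonzero. Since $\mathrm{Re}\,Y_p$ attains its minimum over the closed half-plane at $s_0$, the derivative $Y_p'(s_0)$ is real and nonnegative. Thus $a:=\chi'(s_0)\ge1$.

Fix $c>0$ and let $k=cN^{3/2}$. Take the $N$-node ring with $\min(\alpha,\beta)=1$ and $\beta-\alpha=\Omega/(k\sin\phi_1)=O(N^{-1/2})$. Let $\nu_l$, $-N/2<l\le N/2$, be the eigenvalues of $kL$. By (3),
$$\mathrm{Im}\,\nu_l=\Omega\,\frac{\sin\phi_l}{\sin\phi_1},\qquad\chi(s_0)+\nu_1=\frac{4\pi^2c+o(1)}{\sqrt N}.$$

If $|l|\le N/4$, then $|\sin\phi_l|/\sin\phi_1\ge2|l|/\pi$. For such $l\ne1$, this gives $|\sin\phi_l/\sin\phi_1-1|\ge|l-1|/8$. If $|l|>N/4$, then $\mathrm{Re}\,\nu_l\ge2k$. Write $s=s_0+z/\sqrt N$. It follows that, uniformly for $|z|\le\log N$,
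$$\sum_{l\ne1}|\chi(s)+\nu_l|^{-1}=O(\log N). \tag{9}$$

In the Fourier basis, $\Delta(s)=\mathrm{diag}(\chi(s)+\nu_l)+V(s)$, where
$$V_{ll'}(s)=\sum_\theta Y_\theta(s)\,\frac1N\sum_jX_j^\theta e^{\mathrm ij(\phi_{l'}-\phi_l)}.$$
By Hoeffding's inequality, w.h.p. all the inner averages are $O(\sqrt{\log N/N})$.

Let $\Lambda+\tilde V$ be the block of $\Delta$ with indices different from $1$, where $\Lambda=\mathrm{diag}(\chi(s)+\nu_l)_{l\neq1}$. By (9), the maximum row-sum norm of $\tilde V\Lambda^{-1}$ is $o(1)$. This block therefore has the inverse $\Lambda^{-1}(I+\tilde V\Lambda^{-1})^{-1}$. Using (9) again, its Schur complement is the analytic function
$$g(s)=\chi(s)+\nu_1+V_{11}(s)+O(\log^2N/N).$$
Put $G_N=\sqrt N\,V_{11}(s_0)=O(\sqrt{\log N})$. Taylor expansion gives, uniformly for $|z|\le\log N$,
$$\sqrt N\,g(s)=az+4\pi^2c+G_N+o(1).$$

Suppose $\mathrm{Re}\,G_N<-8\pi^2c$. The disc with center $-(4\pi^2c+G_N)/a$ and radius $2\pi^2c/a$ then lies in $\mathrm{Re}\,z>0$. By Rouché's theorem, $g$ vanishes there, so the network is unstable.

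By (B) and the central limit theorem, $\mathrm{Re}\,G_N$ converges in law to a centered normal variable with positive variance. For small $c$, the probability that $\mathrm{Re}\,G_N<-8\pi^2c$ therefore tends to a limit above $\pi_0$. $\square$

**Theorem 4.** *Let Assumptions 1 and 2 hold. For $n=1$, the critical gain is as follows.*

| Population | $k_N^*$ |
|---|---|
| every type is passive | $0$ |
| some type is not passive, and $p$ is interior to $\Pi$ | $\Theta(\log^2N)$ |
| (B) holds | $\Theta(N^{3/2})$ |
| $p\notin\Pi$ | $\Theta(N^2)$ |

*For any $n$, (A) implies $k_N^*=\Theta(N^2)$. Under (P), either $k_N^*=0$ for all $N$, or $k_N^*=\Theta(\log^2N)$.*

*Proof.* If $k_N^*>0$ for one $N$, the hypothesis of Theorem 2(1) holds. The statements for general $n$, and the last row, thus follow from Theorems 1 and 2. The third row is Theorem 3 with $t=3$ and $\pi_0=1/4$.

If every type is passive, then $\mathrm{He}\,\Delta(s)\succ0$ on $\mathbb C_+$, which gives the first row. If type $\theta$ is not passive, the ring in the proof of Theorem 2(2), built from $Y_\theta$ in place of $Y_p$, is an unstable network. Theorems 1(2) and 2(1) then give the second row. $\square$

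### 4.4 Convergence and sub-optimality

To allow nonquadratic costs, add $E_\theta w_i$ to $\dot\xi_i$ and $-F_\theta w_i$ to $x_i$ in (5), where
$$w_i=\varphi_i(z_i),\qquad z_i=G_\theta\xi_i+H_\theta\lambda_i.$$
The maps $\varphi_i$ are $1$-Lipschitz and otherwise arbitrary. They may depend on the graph and on all the types.

For the linear part of a type-$\theta$ agent at frequency $\omega$, let $(y,z)$ be the response of $(-x_i,z_i)$ to the input $(\lambda_i,w_i)=(u,w)$. The next condition is a quadratic constraint in the spirit of Megretski and Rantzer (1997), with positivity required only on average.

**Assumption 3.** There are $\beta_0\in(0,1)$, $\delta\in(0,1/2]$ and bounded Hermitian matrices $R_\theta(\omega)$ such that $R_q(\omega)\succeq0$ for all $\omega$ and $q\in U_\delta$, and
$$\mathrm{Re}\,u^*y+\beta_0\|w\|^2-\|z\|^2\ge u^*R_\theta(\omega)u\qquad\text{for all }\theta,\omega,u,w. \tag{10}$$

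**Theorem 5.** *Under Assumptions 1–3, w.h.p. the following holds for all $k\ge C\log^2N$ and all $1$-Lipschitz maps $\varphi_i$. The nonlinear network has a unique equilibrium, and it is globally exponentially stable.*

*Proof.* Setting $w=0$ in (10) gives (P) with $P=I$. By Theorem 1, the state matrix $\mathcal A$ of the linear part of the network is Hurwitz.

Its response to an input $w$ at frequency $\omega$ satisfies $\mathrm i\omega u+y+kLu=0$. Hence $\mathrm{Re}\,u^*y=-k\mathcal E(u)$. Summing (10) over the agents and applying Lemma 2 gives
$$\beta_0\|w\|^2-\|z\|^2\ge k\mathcal E(u)+\sum_iu_i^*R_{\theta_i}(\omega)u_i\ge0.$$
Thus the transfer function $\mathcal C(sI-\mathcal A)^{-1}\mathcal B$ from $w$ to $z$ has $H_\infty$ norm less than one. For Hurwitz $\mathcal A$, the strict bounded real lemma (Zhou, Doyle and Glover, 1996) then provides $X\succ0$ with
$$\mathcal A^TX+X\mathcal A+X\mathcal B\mathcal B^TX+\mathcal C^T\mathcal C\prec0.$$

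Let $e,\tilde w,\tilde z$ be the differences of the state, of $w$ and of $z$ between two nonlinear solutions. For some $\eta>0$,
$$\tfrac{d}{dt}\,e^TXe\le-\eta\|e\|^2+\|\tilde w\|^2-\|\tilde z\|^2\le-\eta\|e\|^2.$$
The flow maps are therefore commuting contractions in the norm defined by $X$. Their common fixed point is the required equilibrium. $\square$

It remains to compare the equilibrium with the solution $x^*$ of (4). If each agent's steady state satisfies its local optimality condition, the equilibrium solves
$$\nabla f_i(\bar x_i)+\bar\lambda_i=0,\qquad k(L\bar\lambda)_i=\bar x_i-b_i. \tag{11}$$
Liang et al. (2018) proved an $O(\varepsilon)$ error whose constant depends on the graph. In averaging and learning, random data are known to permit bounds without a spectral gap (Berthier, Bach and Gaillard, 2020; Vogels, Hendrikx and Jaggi, 2022). The same effect occurs here.

**Theorem 6.** *Let the pairs $(f_i,b_i)$ be i.i.d., with $f_i$ twice continuously differentiable, $0\prec c_0I\preceq\nabla^2f_i\preceq\kappa I$ and $\|\nabla f_i(b_i)\|\le\sigma$. For each graph in $\mathbb G_N$ and each $\varepsilon>0$, (11) has a unique solution, and it satisfies the constraint in (4). W.h.p.,*
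$$\max_i\|\bar x_i-x_i^*\|\le C\sigma\sqrt{(\sqrt\varepsilon+1/N)\log N},$$
*where $C$ depends only on $n,c_0,\kappa$.*

*Proof.* The map $\psi_i(\lambda)=b_i-(\nabla f_i)^{-1}(-\lambda)$ has a symmetric Jacobian between $I/\kappa$ and $I/c_0$. It vanishes at $-\nabla f_i(b_i)$. System (11) reduces to $\psi_i(\bar\lambda_i)+k(L\bar\lambda)_i=0$. The left side is Lipschitz and strongly monotone, so it has a unique zero. Summing over $i$ gives feasibility.

Let $\mu$ be the zero of the strongly monotone map $\mathbb E\psi_i$. Since $\|\psi_i(0)\|\le\sigma/c_0$, we have $\|\mu\|\le\kappa\sigma/c_0$. The vectors $r_i=-\psi_i(\mu)$ are therefore independent, centered and bounded by $C\sigma$. The differences $u_i=\bar\lambda_i-\mu$ satisfy
$$W_iu_i+k(Lu)_i=r_i,\qquad I/\kappa\preceq W_i\preceq I/c_0,$$
where $W_i$ is an averaged Jacobian.

Put $v=(I+kL)^{-1}r$ and $\tilde u=u-v$. Then $W_i\tilde u_i+k(L\tilde u)_i=(I-W_i)v_i$. At a node maximizing $\|\tilde u_i\|$, we have $\tilde u_i^T(L\tilde u)_i\ge0$. Consequently $\max_i\|u_i\|\le C\max_i\|v_i\|$.

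Let $g\in\mathbb R^N$ be row $i$ of $(I+kL)^{-1}$. Then $\|g\|^2+k\mathcal E(g)=g_i$. By (2) and Lemma 1,
$$g_i^2\le\|g\|^2/N+2\|g\|\sqrt{12\,\mathcal E(g)}\le g_i\big(1/N+\sqrt{12\varepsilon}\big).$$
Hence $\|g\|^2\le g_i\le1/N+\sqrt{12\varepsilon}$. Hoeffding's inequality and a union bound now give the stated bound for $\max_i\|v_i\|$, and so for $\max_i\|u_i\|$.

Finally, the optimal multiplier $\mu^*$ solves $\sum_i\psi_i(\mu^*)=0$. Thus, w.h.p.,
$$\|\mu^*-\mu\|\le\kappa\Big\|N^{-1}\sum_ir_i\Big\|\le C\sigma\sqrt{\log N/N}.$$
The result follows from $\|\bar x_i-x_i^*\|\le\|\bar\lambda_i-\mu^*\|/c_0$. $\square$

**Remark 3.** Under the hypotheses of Theorems 5 and 6, with equilibria satisfying (11), take $\varepsilon=\tau^4/\log^2N$ for a small fixed $\tau$. W.h.p. the network then converges from every initial state to a feasible allocation, and every agent ends within $O(\tau)$ of its optimum. This choice needs no information about the graph beyond its size and the lower bound on its weights.

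### 4.5 Illustrative example

Let $n=1$, and let every agent compute a set point by $\dot\zeta_i=-f_i'(\zeta_i)-\lambda_i$. Type 1 delivers $x_i=\zeta_i$. Type 2 delivers $\zeta_i$ through two unit lags. When $f_i''=1$,
$$Y_1(s)=\frac1{s+1},\qquad Y_2(s)=\frac1{(s+1)^3}.$$

The numerator of $s+Y_p(s)$ is $s^4+3s^3+(4-p_2)s^2+(3-2p_2)s+1$. By the Routh criterion, Assumption 2 holds when $2p_2^2-21p_2+18>0$, and in particular for $p_2\le0.94$. With $t=1+\omega^2$,
$$t\,\mathrm{Re}\,Y_p(\mathrm i\omega)=1-p_2+p_2\,\frac{4-3t}{t^2}\ge1-\frac{25}{16}p_2,$$
with equality at $t=8/3$. Theorem 4 gives all four regimes:

| Share of lagged agents | $k_N^*$ |
|---|---|
| $0$ | $0$ |
| $0<p_2<0.64$ | $\Theta(\log^2N)$ |
| $p_2=0.64$ | $\Theta(N^{3/2})$ |
| $0.64<p_2\le0.94$ | $\Theta(N^2)$ |

The reduced model is stable throughout this range, so its stability does not reveal the transition at $64\%$.

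Now allow arbitrary costs with $|f_i''-1|\le\rho$, where $0<\rho\le1/3$. Write $z_i=\sqrt\rho\,\zeta_i$ and $f_i'(\zeta_i)=\zeta_i+\sqrt\rho\,w_i$. Then $w_i$ is a $1$-Lipschitz function of $z_i$, and
$$y=Y_\theta(\mathrm i\omega)(u+\sqrt\rho\,w),\qquad|z|^2=\rho\,|u+\sqrt\rho\,w|^2/t.$$
Since $|Y_\theta(\mathrm i\omega)|\le t^{-1/2}$,
$$\mathrm{Re}\,u^*y\ge\Big(\mathrm{Re}\,Y_\theta-\frac\rho t\Big)|u|^2-\frac{|w|^2}4,\qquad|z|^2\le\frac{2\rho}t|u|^2+2\rho^2|w|^2.$$
Thus (10) holds with $\beta_0=1/2$ and $R_\theta=\mathrm{Re}\,Y_\theta-3\rho/t$. Theorem 5 applies whenever $3\rho<1-25p_2/16$.

## 5 Conclusions

For independent stable linear agents from a finite list, stability of the reduced model ensures that some gain works w.h.p. Passivity of the average agent decides how large that gain must be. In the robustly passive case, random placement lowers the requirement from order $N^2$ to order $\log^2N$. This order cannot be improved unless no network of these agents is ever unstable.

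Several questions remain. The classification omits boundary points of $\Pi$ that violate (B), and multi-resource populations satisfying neither (P) nor (A). The nonlinear condition is only sufficient, and we have not shown that the exponential rates are uniform in $N$.
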